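# Exact gain fluctuations and avalanche cutoff in a scaling window of self-organized networks of stochastic spiking neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of stochastic neurons with dynamic gains hover around their critical point. We ask what the law of this hovering is, and what cutoff it imposes on the avalanches. We consider the fully connected network of Brochini *et al.*, with no leakage, a linear saturating firing function and one forced spike after each silent step. We assume that the resting gain exceeds the critical gain by a factor of at most two, and that the recovery time $\tau$ is of order $N^{2/3}\log N$. We prove that, in stationarity and as $N\to\infty$, the average gain is Gaussian on the scale $N^{-1/3}$. Its mean is subcritical, and the distance of this mean from criticality times the variance is asymptotically independent of $\tau$. The avalanche cutoff exponent is $2/3$, and we obtain the cutoff function in closed form. It has a Gaussian tail, and for fast recovery within the window it produces a "supercritical" bump.

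> *A Governor is a part of a machine by means of which the velocity of the machine is kept nearly uniform, notwithstanding variations in the driving-power or the resistance.* James Clerk Maxwell, *On Governors* (1868).

## Introduction

Neuronal avalanches with power law sizes [1] prompted a search for mechanisms that tune a network to a phase transition, such as synaptic depression [2]. Brochini *et al.* [3] proposed dynamic neuronal gains, which drop at each spike and recover on a time scale $\tau$. Their mean-field calculation gives a slightly supercritical gain, and they note that exact criticality would require $\tau$ to grow with the number $N$ of neurons. For the avalanche cutoff $N^{c_S}$, they give $c_S=1$ in their Fig. 8 and $c_S=2/3$ in their Discussion, where the second value is left unexplained.

Systems of this kind are called *quasi-critical*, because their control parameter wanders across the transition [4,5]. Bonachela and Muñoz [4] found, by simulation and scaling arguments, a cutoff $N^{2/3}$ in a related model with a size-dependent loading rate. Later work examined stochastic oscillations and very large "dragon king" avalanches through mean-field analysis and simulation [6–8]. A Gaussian control parameter was observed in a conservative branching model [9]. Rigorous self-organized criticality is known for some other mean-field systems [10,11].

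Exact cutoff functions are known when the control parameter is set by hand. This is the case for critical random graphs and epidemics [12–14], and for a recent model with cubic saturation [15]. We know of no exact calculation of the hovering law, or of the resulting cutoff function, for a quasi-critical network.

Here we calculate both for the model of [3], keeping all $N$ individual gains. When $\tau$ is of order $N^{2/3}\log N$, the activity and the average gain converge to a diffusion that first arose in another setting. It describes a heavy particle that falls under gravity and is kicked from below by a Brownian particle. Banerjee, Burdzy and Duarte [16] introduced this diffusion, extending a model of Knight [17], and found its stationary law. We use their theorem. The ideas of counting time in spikes and of applying Girsanov's formula to excursions come from [12,13].

## The Model

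We take the network of [3] with no leakage or external input, weights $W/N$, and firing function $\Phi(V)=\min\{1,\Gamma V\}$. Gains are measured in units of the critical gain $1/W$, so we set $W=1$.

Let $X_i[t]\in\{0,1\}$ indicate a spike of neuron $i$, and let $n[t]=\sum_iX_i[t]$. The gains $\Gamma_i\in[0,A]$ evolve as
$$\Gamma_i[t+1]=\Gamma_i[t]+\frac{A-\Gamma_i[t]}{\tau}-u\,\Gamma_i[t]X_i[t].\tag{1}$$
If $n[t]\ge1$, the neurons fire independently at time $t+1$, with probabilities
$$p_i=(1-X_i[t])\min\{1,\ \Gamma_i[t+1]\,n[t]/N\}.\tag{2}$$
If $n[t]=0$, one uniformly chosen neuron is forced to fire at time $t+1$.

Throughout the paper, $A$ and $u$ are fixed and
$$1<A\le2,\qquad 0<u\le1,\qquad b_N:=\frac{3\tau}{(A-1)N^{2/3}\log N}\longrightarrow b\in(0,\infty).\tag{3}$$
This includes all the values of $A$ and $u$ proposed in [3].

The chain is Feller on a compact space, so it has a stationary law. For each $N$ we fix any such law $\mathbb P$. We write $\nu_t$ for the empirical distribution of the gains, $\bar\Gamma$ for its mean and $m_2$ for its second moment.

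For large $\tau$, silence recurs almost surely. Indeed, a step with $1\le n<N/2$ is followed by silence with probability at least $N^{-N}$. Since $n[t]+n[t+1]\le N$, the only way to keep $n\ge N/2$ is for every neuron to fire at every other step. That drives all gains below $1$, after which silence has probability at least $2^{-N}$ at each step.

An *avalanche* is a maximal run of active steps. Its size $S$ is its number of spikes, and its duration $D$ is its number of steps. Their law $\mathbb P^0$ is obtained by conditioning on $n[0]=0$ and observing the next avalanche. By Kac's formula,
$$\mathbb E^0[D+1]=\frac1{\mathbb P(n=0)},\qquad \mathbb E^0S=\frac{\mathbb E\,n}{\mathbb P(n=0)}.\tag{4}$$

## Results

### The stationary laws

One constant carries the effect of gain heterogeneity. On the time scale $\tau$, a neuron that fires at rate $\theta$ times its gain has generator
$$\mathcal L_\theta\varphi(x)=(A-x)\varphi'(x)+\theta x\,[\varphi((1-u)x)-\varphi(x)].$$
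Lemma 3 below shows that exactly one probability measure $\nu^*$ on $[0,A]$ has mean $1$ and is invariant for some $\mathcal L_\theta$. We define
$$\kappa=u\int x^2\,\nu^*(dx)\in(u,uA].$$
This is the mean gain lost in a spike, and it depends only on $A$ and $u$.

Let $\Psi(z)=\mathbb E\,e^{z\mathcal A}$, where $\mathcal A$ is the area under a standard Brownian excursion.

**Theorem.** *Under (3), the following hold as $N\to\infty$.*

*(i) The variable $N^{1/3}(\bar\Gamma-1)$ converges, in law and with all moments, to a Gaussian with mean $-\kappa b/2$ and variance $1/b$.*

*(ii) If time steps are weighted by their number of spikes, $N^{1/3}(\bar\Gamma-1)$ has the same limit law. Under this weighting, $n/N^{1/3}$ converges jointly to an independent exponential variable of rate $\kappa b$.*

*(iii) $\mathbb E^0S\sim 2N^{1/3}/(\kappa b)$ and $\mathbb E^0D\sim\frac23\log N$.*

*(iv) For every $x_0>0$,*
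$$N^{1/3}\,\mathbb P^0\big(S>x_0N^{2/3}\big)\longrightarrow\int_{x_0}^\infty\frac{\mathcal F(x)}{\sqrt{2\pi x^3}}\,dx,$$
*where*
$$\boxed{\ \mathcal F(x)=\frac{\Psi(\kappa x^{3/2})}{\sqrt{1+x/b}}\,\exp\Big(-\frac{\kappa^2}{24}\big[(x+b)^3-b^3\big]\Big).}\tag{5}$$

The rest of this section derives the theorem from three lemmas, which are proved in Methods.

### Scaled variables and three estimates

Put
$$K=N^{1/3},\qquad h=\frac1{K\log K},\qquad Y=K(\bar\Gamma-1),\qquad Z=\frac nK,\qquad s=\frac n{K^2}.$$
A prime on a state variable denotes its value at the next step, and $\mathbb E_t$ is expectation given the history up to the present step. By (1), $Y'$ is already known at the present step. Constants $c,C>0$ do not depend on $N$, and $N$ is always large.

Equation (1) gives
$$Y'=Y+R-G,\qquad R=\frac h{b_N}\frac{A-\bar\Gamma}{A-1}\in[0,Ch],\qquad G=\frac u{K^2}\sum_i\Gamma_iX_i\in[0,As].\tag{6}$$
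From (2), $p_i\le\Gamma_i'n/N$ and
$$\sum_i(\Gamma_i'n/N-p_i)\le A^2n^2/N.\tag{7}$$
Indeed, if $An\le N$, only the $n$ refractory neurons contribute. Otherwise the sum is at most $An\le A^2n^2/N$.

Let $\Lambda=\sum_ip_i$, with $\Lambda=0$ when $n=0$. Then
$$\mathbb E_tZ'-Z=\frac{\Lambda-n}K+\frac{\mathbf 1_{n=0}}K,\qquad Y's-A^2s^2\le\frac{\Lambda-n}K\le Y's.\tag{8}$$
Independence and Rosenthal's inequality give, for $j\ge2$,
$$\operatorname{Var}_tZ'=\frac{\Lambda-\sum_ip_i^2}{K^2}\le As,\qquad \mathbb E_t|Z'-\mathbb E_tZ'|^j\le C_js^{j/2}.\tag{9}$$

We use two clocks, one counting spikes and one counting avalanches:
$$c_t=\sum_{0\le j<t}s[j],\qquad \ell_t=\frac1K\sum_{0\le j<t}\mathbf 1_{n[j]=0}.$$

**Lemma 1.** *For every $p\ge0$, $\ \mathbb E[(h+s)(1+Z+|Y|)^p]\le C_ph$.*

**Lemma 2.** *For every $T>0$, $\ \mathbb E\max_{t\le T/h}|\ell_t-th/2|\to0$.*

**Lemma 3.** *The measure $\nu^*$ exists and is unique, and $\max_{0\le t\le\tau}|um_2[t]-\kappa|\to0$ in probability.*

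Lemma 2 is the source of the logarithm in (3). Taking expectations in it gives $\mathbb P(n=0)\sim1/(2\log K)$. By (4), this proves the statement about $D$.

### Diffusion limit

Write $o(1)$ for a term whose maximum absolute value over $t\le T/h$ tends to zero in $L^1$. A sum of errors of mean absolute size $o(h)$ is $o(1)$. By Doob's inequality, so is a martingale whose increments have variance $o(h)$.

Let $M_t=\sum_{j<t}(Z[j+1]-\mathbb E_jZ[j+1])$. Lemma 1 gives $\mathbb EZ\le C/\log K$ and $\mathbb E[s(s+h)]\le Ch/K$. Hence $s[t]=o(1)$, and (6), (8), (9) and Lemma 1 give
$$Z[t]=\sum_{j<t}Y[j]s[j]+M_t+\ell_t+o(1),\qquad\langle M\rangle_t=c_t+o(1).\tag{10}$$
The fourth moments of the increments of $M$ have sum $O(1/K)$.

By (7), $\mathbb E_tG'=um_2's+O(s^2/K+K^{-2})$. Also $\operatorname{Var}_tG'\le C(1+n)/K^4$ and $\mathbb E|R-h/b|=o(h)$. Therefore
$$Y[t]=Y[0]+th/b-\sum_{j<t}um_2[j+1]\,s[j]+o(1).$$
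By Lemma 1 and a union bound, $m_2\ge\bar\Gamma^2\ge1/4$ at all these steps, except with probability smaller than any power of $1/K$. Since $Y$ is stationary with bounded moments, the last equation shows that $c_{\lfloor T/h\rfloor}$ is uniformly integrable. Lemmas 2 and 3 now give
$$Y[t]=Y[0]+\tfrac2b\,\ell_t-\kappa c_t+o(1).\tag{11}$$
In particular, $c_{\lfloor T/h\rfloor}$ exceeds any given number with probability close to one when $T$ is large.

Change time by $t(\sigma)=\min\{t:c_{t+1}>\sigma\}$, and take a subsequence along which $Y[0]$ converges in law. By the martingale central limit theorem [18, Theorem VIII.3.33], $M_{t(\sigma)}$ converges to a standard Brownian motion $B$. This also holds conditionally on any event of non-vanishing probability determined by $Y[0]$. So $B$ is independent of the limit $Y(0)$.

The counter $\ell$ increases only at silent steps, and $Z\ge0$. Thus
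$$\ell_t=\max_{j\le t}(\ell_j-Z[j])_++O(1/K).$$
Together with (10) and (11), this shows that the time-changed processes satisfy, up to locally uniform errors that vanish in probability,
$$L(\sigma)=\max_{\sigma'\le\sigma}\Big(-B(\sigma')-\int_0^{\sigma'}Y\Big),\qquad Y(\sigma)=Y(0)-\kappa\sigma+\tfrac2bL(\sigma),$$
with $M$ and $\ell$ in place of $B$ and $L$.

By Picard iteration and Gronwall's inequality, these equations have a unique solution, which depends continuously on $Y(0)$, on $B$ and on the errors. Hence $(Z,Y,\ell)$ converges in law, locally uniformly, to the solution of
$$dZ=Y\,d\sigma+dB+dL,\qquad dY=-\kappa\,d\sigma+\tfrac2b\,dL,\qquad Z(0)=0.\tag{12}$$
Here $Z\ge0$, and $L$ increases only when $Z=0$. The pair $(Z,Y)$ is a strong Markov process.

### The Gaussian law

We use the following result of Banerjee, Burdzy and Duarte [16, Theorem 2.1]. *For $g>0$, the reflected diffusion $d\hat Z=\hat Y\,dt+d\hat B+d\hat L$, $d\hat Y=d\hat L-g\,dt$ has a unique stationary law. Its density is $2g\pi^{-1/2}e^{-2gz}e^{-(y+g)^2}$ on $z\ge0$, $y\in\mathbb R$.*

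Equation (12) takes this form with
$$\hat Z(t)=\sqrt{2/b}\;Z(bt/2),\qquad \hat Y(t)=\sqrt{b/2}\;Y(bt/2),\qquad g=\kappa(b/2)^{3/2}.$$
So its unique stationary law $\pi$ is the product law described in (ii). It remains to connect $\pi$ with the stationarity of the network, which refers to a different clock.

Let $\mathcal T_l=\inf\{\sigma:L(\sigma)>l\}$. This is finite, by Lemma 2 and the tightness of $c_{\lfloor T/h\rfloor}$. For all but countably many $l$, the process $\mathcal T$ is almost surely continuous at $l$. Fix such an $l>0$ and put $t_N=\lfloor2l/h\rfloor$.

Since $\ell_{t_N}\to l$, we have $c_{t_N}\to\mathcal T_l$ jointly with the convergence above. Stationarity of the network then shows that $Y(\mathcal T_l)$ has the law of $Y(0)$. By right continuity, $Y(\mathcal T_a)$ has this law for every $a\ge0$. Equation (12) gives $Z(\mathcal T_l)=0$ and
$$\mathbb E\,\mathcal T_l=2l/(\kappa b).\tag{13}$$

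The diffusion has the same law at time $0$ and at the stopping time $\mathcal T_l$. By the strong Markov property, shifting the interval $[0,\mathcal T_l]$ by a fixed amount leaves its expected occupation measure unchanged. That measure is therefore invariant, so
$$\mathbb E\int_0^{\mathcal T_l}\varphi(Z,Y)\,d\sigma=\frac{2l}{\kappa b}\,\pi(\varphi).\tag{14}$$
For bounded continuous $\varphi$, uniform integrability of $c_{t_N}$ shows that the left side is the limit of $t_N\,\mathbb E[s\,\varphi(Z,Y)]$ in the network. This proves (ii). By (4), $\mathbb E^0S=K\,\mathbb Ec_{t_N}/\mathbb E\ell_{t_N}$, so (13) completes (iii).

Finally, let $\varphi(y)$ be smooth with compactly supported derivative. Equations (12) and (14) give
$$0=\mathbb E\varphi(Y(\mathcal T_l))-\mathbb E\varphi(Y(0))=-\frac{2l}b\,\pi(\varphi')+\frac2b\int_0^l\mathbb E\varphi'(Y(\mathcal T_a))\,da.$$
The integrand equals $\mathbb E\varphi'(Y(0))$. Hence $Y(0)$ has the Gaussian marginal of $\pi$. The limit does not depend on the subsequence, and Lemma 1 gives convergence of moments. This proves (i).

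### Neuronal avalanches

We first count the excursions of (12). Start from a Brownian motion $\tilde B$, independent of $Y(0)$, and put
$$L(\sigma)=-\min_{[0,\sigma]}\tilde B,\qquad Z=\tilde B+L,\qquad Y=Y(0)-\kappa\sigma+2L/b.$$
Given $Y(0)$, the process $Y$ grows at most linearly in $\max|\tilde B|$. By Beneš's criterion [19, Corollary 3.5.16],
$$\mathcal E=\exp\Big(\int Y\,d\tilde B-\frac12\int Y^2d\sigma\Big)$$
is a martingale, and the change of measure by $\mathcal E$ produces (12). In particular, every zero of $Z$ in (12) lies in the support of $dL$, because this holds for reflected Brownian motion.

Consider an excursion $e$ of length $x$ that starts when $Y=y$. During it, $d\tilde B=de$ and $Y$ decreases at rate $\kappa$. Integration by parts shows that it multiplies $\mathcal E$ by
$$\exp\Big(\kappa\int_0^xe-\frac{\kappa^2x^3}{24}-\frac x2\Big(y-\frac{\kappa x}2\Big)^2\Big).$$
Per unit of $L$, the excursion lengths of reflected Brownian motion have intensity $(2\pi x^3)^{-1/2}dx$. Given the length $x$, the area has the law of $x^{3/2}\mathcal A$.

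Apply the compensation formula for excursions [20, Chapter XII], and recall that $Y(\mathcal T_a)$ has the law of $Y(0)$ for every $a$. The expected number of excursions of (12) before $\mathcal T_l$ with length in $dx$ is then
$$\frac{l\,dx}{\sqrt{2\pi x^3}}\;\Psi(\kappa x^{3/2})\,e^{-\kappa^2x^3/24}\;\mathbb E\exp\Big(-\frac x2\Big(Y(0)-\frac{\kappa x}2\Big)^2\Big).\tag{15}$$
The variable $Y(0)-\kappa x/2$ is Gaussian with mean $-\kappa(x+b)/2$ and variance $1/b$. So the last expectation equals
$$(1+x/b)^{-1/2}\exp\big(-\kappa^2bx(x+b)/8\big),$$
and (15) is $l\,\mathcal F(x)(2\pi x^3)^{-1/2}dx$.

In the network, the scaled sizes $S/K^2$ are the gaps of the set $\{c_t:n[t]=0\}$. Realize the diffusion limit almost surely. Every limit point of these sets is a zero of $Z$. Conversely, every zero of $Z$ lies in the support of $dL$, and is therefore a limit of jump points of $\ell$.

Almost surely, no excursion has length exactly $x_0$, and $\mathcal T_l$ is not an endpoint of an excursion. Hence the number of silent steps before $t_N$ that are followed by an avalanche with $S>x_0K^2$ converges in law to the corresponding number of excursions. It is at most $1+c_{t_N}/x_0$, so its expectation converges too. By stationarity and Lemma 2, this expectation is
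$$t_N\,\mathbb P(n=0)\,\mathbb P^0(S>x_0K^2)=(l+o(1))\,K\,\mathbb P^0(S>x_0K^2).$$
This proves (iv). ∎

## Discussion

**Subcritical mean:** The mean-field gain of [3] exceeds $1$ by about $(A-1)/(u\tau)$. In the window (3), the true mean lies below $1$ by the much larger amount $\kappa b/(2N^{1/3})$. The sign agrees with the balance argument for driven homeostatic networks [21]. The full law gives more: the fraction of time spent above criticality tends to $\frac12\operatorname{erfc}(g)<\frac12$.

**A fluctuation relation:** Eliminating $b$ from (i) and (iii) gives
$$(1-\mathbb E\bar\Gamma)\operatorname{Var}\bar\Gamma\sim\frac\kappa{2N},\qquad \operatorname{Var}\bar\Gamma\sim\frac{\kappa\,\mathbb E^0S}{2N}.$$
Within the window, faster recovery brings the mean closer to criticality and increases the variance in the same proportion. The limit of $N^{2/3}\,\mathbb E(\bar\Gamma-1)^2$ is $\kappa^2b^2/4+1/b$. It is smallest at $b=(2/\kappa^2)^{1/3}$, which singles out an optimal recovery time within the window.

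**Shape of the cutoff:** We have $\mathcal F(0)=1$, which corresponds to the size exponent $3/2$. Since $\Psi(z)\sim\frac12z^2e^{z^2/24}$ as $z\to\infty$ [14, equation (3.4)],
$$\mathcal F(x)\sim\tfrac12\kappa^2\sqrt b\;x^{5/2}\,e^{-\kappa^2bx(x+b)/8}\qquad(x\to\infty).$$
With a fixed initial gain, the exponent in (15) would be cubic in $x$. Hovering cancels the cubic term exactly and leaves a Gaussian tail.

**Bumps:** As $b\to0$, the function $b^{-1/2}x^{-3/2}\mathcal F(x)$ tends pointwise to $x^{-2}\Psi(\kappa x^{3/2})e^{-\kappa^2x^3/24}$, which grows like $\kappa^2x/2$. So for small $b$ the limiting size density is not monotone and has a local maximum. A bump of large avalanches therefore does not imply a supercritical mean gain.

**Cutoff exponent:** Part (iv) gives $c_S=2/3$ along the scaling (3). The dynamic simulations of [3] use $u=1$, $A=1.1$ and $\tau=1000$. For $N$ from $1000$ to $32000$, the sizes listed for their static model, $b_N$ falls from about $43$ to about $3$. This suggests that data taken at fixed $\tau$ drift through the family (5), and that a collapse should be attempted at fixed $b_N$. The comparison is only indicative, since we expect logarithmically slow convergence.

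**Directions for future research:** The theorem does not cover fixed $\tau$, other scalings of $\tau$, leaky neurons or $A>2$. Apart from the elementary recurrence argument, the bound $A\le2$ is used only in Lemma 3. It would be interesting to know whether (5) also describes networks with depressing synapses.

## Methods

**A convex transform of the activity:** Define
$$q(x)=\int_0^x\log\min\{1+y,K\}\,dy,\qquad Q=h\,q(n).$$
As a function of $Z$, the variable $Q$ is convex with slope in $[0,1]$, and
$$0\le(Z-Q)\log K\le\int_0^Z\log_+(1/z)\,dz\le1.\tag{16}$$
Let $\varepsilon=1-Q/Z$, with $\varepsilon=1$ when $n=0$. By convexity, every chord with one endpoint at $Z$ has slope in $[1-\varepsilon,1]$. By (16), $\varepsilon\le2/3$ when $n\ge\sqrt K$. We can write
$$\mathbb E_tQ'-Q=\omega\,\frac{\Lambda-n}K+hJ,\qquad\omega\in[1-\varepsilon,1],\tag{17}$$
where $J=\mathbb E_tq(n')-q(\Lambda)$. If $n=0$, then $J=q(1)=2\log2-1$.

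If $n\ge1$, then $J=\mathbb E_t\int_\Lambda^{n'}(n'-y)q''(y)\,dy$. Since $0\le q''(y)\le1/(1+y)$, the integral lies between $0$ and $(n'-\Lambda)^2/(1+\Lambda)$. Hence $0\le J\le1$ in all cases.

Suppose now that $n\le K$ and $1\le\Lambda\le K/2$. The integral then differs from $(n'-\Lambda)^2/(2+2\Lambda)$ by at most $C|n'-\Lambda|^3/\Lambda^2$. For $n'\ge\Lambda/2$, this follows from $|q''(y)-q''(\Lambda)|\le C|y-\Lambda|/\Lambda^2$. For smaller $n'$, it follows from the preceding bound. Since $\operatorname{Var}_tn'=\Lambda(1+O(K^{-2}))$ and $\mathbb E_t|n'-\Lambda|^3\le C\Lambda^{3/2}$, we obtain
$$|J-\tfrac12|\le C\Lambda^{-1/2},\qquad J\ge c_1>0.\tag{18}$$
For bounded $\Lambda$, the second inequality comes from the event $n'=0$, whose probability is at least $e^{-2\Lambda}$. We take $c_1\le q(1)$.

**Gain lost in spikes:** Let $\eta=1/(16A^2)$ and $c_0=u\eta/2$. Call a neuron *weak* if its gain is below $\eta$, and define
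$$\mathcal B=\{\bar\Gamma\ge\tfrac12,\ n\ge\sqrt K,\ G<c_0s\}.$$
When $n<\sqrt K$ we have $s=o(h)$. So there is $C_1\ge1$ such that
$$R-G\le C_1h-c_0s\quad\text{on }\{\bar\Gamma\ge\tfrac12\}\setminus\mathcal B.\tag{19}$$
We claim that, for each fixed $\lambda>0$,
$$\mathbb E[e^{\lambda Y};\mathcal B]\le e^{-c\sqrt K}\,\mathbb Ee^{\lambda Y}.\tag{20}$$

Consider $\mathcal B$ at time $t$. It requires $n[t-1]\ge1$. Suppose first that $n[t-1]\le4\eta N$ and $\bar\Gamma[t]\ge1/2$. By (7), $\Lambda\ge n[t-1]/4$, and the weak neurons contribute at most $\eta n[t-1]\le\Lambda/4$ to it. If $n_w$ weak neurons fire at time $t$, then
$$\mathbb E_{t-1}\big[2^{n_w}(2/3)^{n[t]-n_w}\big]\le\exp\big(\tfrac14\Lambda-\tfrac13\cdot\tfrac34\Lambda\big)=1.$$
On $\mathcal B$ we have $n_w\ge n[t]/2$, so its conditional probability is at most $(3/4)^{\sqrt K/2}$. Since $Y[t]$ is known at time $t-1$, this case satisfies (20).

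Suppose next that $n[t-1]>4\eta N$. Given the history up to $t-2$, a binomial bound shows that more than $2\eta N$ weak neurons fire at time $t-1$ with probability at most $e^{-cN}$. Outside this event, $G[t-1]\ge2u\eta^2K$, so $Y[t]\le Y[t-1]-cK$. In any case $Y[t]\le Y[t-1]+Ch$. Since $Y[t-1]$ is known at time $t-2$, stationarity completes the proof of (20).

**Upper tail of the average gain:** We show that, for some $\lambda>0$,
$$\mathbb Ee^{\lambda Y}\le C.\tag{21}$$
Put $a=4C_1/c_1$, $z_0=\max\{2,2aA/c_0\}$ and $\lambda=1/(az_0)$. Let
$$\chi(z)=1+(1-z/z_0)_+^2,\qquad U_0=e^{\lambda Y}\chi(Q).$$
The function $\chi$ is non-increasing, with $1\le\chi\le2$, $\chi''\le2/z_0^2$, and $\chi'\le-\lambda a$ on $[0,1]$. Since $\operatorname{Var}_tQ'\le As$,
$$\mathbb E_t\chi(Q')\le\chi(\mathbb E_tQ')+\lambda c_0s/2.\tag{22}$$
Choose $s_0$ with $e^{-\lambda c_0s_0}\le1/8$. Put $y_0=2A^2s_0$ and $\Omega=\{Y\ge y_0\}\setminus\mathcal B$. There are four cases.

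1. On $\Omega\cap\{s\ge s_0\}$, (19) gives $U_0'\le U_0/2$.

2. On $\Omega\cap\{s<s_0\}$, we have $Y'\ge A^2s$. So $\Lambda\ge n$ by (8), and $\mathbb E_tQ'\ge Q+hJ$. If also $n\le K/(2A)$, then $J\ge c_1$ and $\chi(\mathbb E_tQ')\le\chi(Q)-4\lambda C_1h$. By (19) and (22),
$$\frac{\mathbb E_tU_0'}{U_0}\le\exp\Big(\lambda\big[C_1h-\tfrac12c_0s-2C_1h\,\mathbf 1_{n\le K/(2A)}\big]\Big)\le e^{-\lambda C_1h}.$$
The last step uses $s\ge h\log K/(2A)$ when $n>K/(2A)$.

3. On $\{Y<y_0\}\setminus\mathcal B$, use (8), (17) and (22) if $s\le1$, and $\chi\le2$ otherwise. This gives
$$\mathbb E_tU_0'-U_0\le Ce^{\lambda Y}(1+|Y|)(h+s)\le Ce^{\lambda Y/2}(h+s).$$
The expectation of this bound over the event is $O(h)$. Indeed, where $\bar\Gamma\ge1/2$ we have $c_0s\le h+G$, and $\mathbb EG=\mathbb ER\le Ch$ by stationarity. Where $\bar\Gamma<1/2$ we have $Y<-K/2$, so the bound is exponentially small.

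4. On $\mathcal B$, we use $U_0'\le3e^{\lambda Y}$ and (20).

Since $\mathbb EU_0'=\mathbb EU_0$, the four cases give
$$ch\,\mathbb E[U_0;\Omega]\le Ch+3e^{-c\sqrt K}\,\mathbb EU_0.$$
Also $\mathbb EU_0\le\mathbb E[U_0;\Omega]+2e^{\lambda y_0}+2e^{-c\sqrt K}\mathbb EU_0$. Together these prove (21).

**Proof of Lemma 1:** Let $\alpha=\max\{2/c_0,4b\}$ and $y_1=3(\alpha A+1)$. Define a convex function $f\ge0$ by $f(-y_1)=0$ and $f'(y)=\alpha\max\{y+y_1,-1\}$. Put
$$U=1+Q+f(Y).$$
Then $1+Z+|Y|\le CU$ and $s\le U/K$. By (8), (17) and convexity,
$$\mathbb E_tU'-U\le\omega Y's+h+f'(Y')(R-G).\tag{23}$$
By (20) and (21), the event $\mathcal B\cap\{Y\ge-y_1-1\}$ has probability at most $Ce^{-c\sqrt K}$. Since $U$ is bounded by a power of $K$, this event contributes $o(h)$ to every expectation below. We work outside it.

If $Y'\ge-y_1$, then (19) applies, and (23) is at most
$$[\omega Y'-2(Y'+y_1)]\,s+C(1+Y'_+)h.$$
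The bracket is never positive. When $n\ge\sqrt K$ we have $\omega\ge1/3$, and the bracket is at most $-(1+Y'_+)$.

If $Y'<-y_1$, then (23) is at most
$$(\alpha A-\omega y_1)s+h+f'(Y')R\le-s+2h+f'(Y')R.$$
Here we used $\omega\ge1/3$ for $n\ge\sqrt K$, and $s=o(h)$ otherwise. The last term is never positive. If $n<K$ and $Y'\le-y_1-1$, then $Y\le0$, and the last term is at most $-\alpha h/b_N\le-3h$.

For $n\ge K$ we have $h\le s/\log K$. So in all cases
$$\mathbb E_tU'-U\le d:=-\tfrac14(s+h)+C(1+Y_+)h\,\mathbf 1_H,\qquad H=\{n<K,\ Y'>-y_1-1\}.$$
We have $|d|\le CU/K$, and $U\le C(1+Y_+)^2$ on $H$.

Let $\xi=Q'-\mathbb E_tQ'$. Then $1\le U'\le U+d+\xi$. By (9), $\mathbb E_t|\xi|^j\le Cs^{j/2}\le CsU^{j-2}$ for $j\ge2$. For an integer $p\ge1$, the binomial expansion gives
$$\begin{aligned}\mathbb E_t(U')^p-U^p&\le pU^{p-1}d+CU^{p-1}|d|/K+CU^{p-2}s\,\mathbf 1_{p\ge2}\\&\le-\tfrac18U^{p-1}(s+h)+C(1+Y_+)^{2p}h+CU^{p-2}s\,\mathbf 1_{p\ge2}.\end{aligned}$$
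The left side has mean zero. By (21) and induction on $p$, $\mathbb E[U^{p-1}(s+h)]\le C_ph$. ∎

**Proof of Lemma 2:** Taking expectations in (8) and using Lemma 1 gives $\mathbb P(n=0)\le CKh\to0$. For fixed $j\ge1$, a step with $j$ spikes is followed by silence with probability at least $e^{-2Aj}$. So $\mathbb P(n=j)\to0$ as well.

Thus $n\to\infty$, $Z\to0$ and $\Lambda/n\to1$ in probability. By (18), $\mathbb E|J-\frac12|\to0$.

Subtracting (17) from (8) gives
$$\mathbb E_t(Z'-Q')-(Z-Q)=\frac{\mathbf 1_{n=0}}K-hJ+(1-\omega)\frac{\Lambda-n}K.\tag{24}$$
For $n\ge1$, the chord bound shows that $Z-Q$ changes by at most $\varepsilon|Z'-Z|$ in one step. Hence the last term of (24) and $\operatorname{Var}_t(Z'-Q')$ are both bounded in absolute value by $C\varepsilon sU^3$.

By (16), the variable $\varepsilon s/h=(Z-Q)\log K$ is at most $1$ and tends to zero in probability. Since $U$ has bounded moments, $\mathbb E[\varepsilon sU^3]=o(h)$.

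Now sum (24) over time, apply Doob's inequality to the martingale part, and use $0\le Z-Q\le1/\log K$. ∎

**Proof of Lemma 3:** *Existence.* For each $\theta\ge0$, the probability measures that annihilate $\mathcal L_\theta\varphi$ for all polynomials $\varphi$ form a nonempty convex set. These sets have a closed graph in $\theta$. Taking $\varphi(x)=x$ shows that the mean $m$ of such a measure satisfies $A-m\ge\theta um^2$, so $m<1$ for large $\theta$. For $\theta=0$, the mean is $A$.

The values of $\theta$ admitting a mean $\ge1$, and those admitting a mean $\le1$, therefore form two nonempty closed sets covering $[0,\infty)$. They intersect, and a convex combination gives a measure $\nu^*$ with mean $1$.

Write $m_k^*$ for its moments. Its rate is $\theta^*=(A-1)/(um_2^*)$. The test function $(x-1)^2$ excludes $\nu^*=\delta_1$, so $m_2^*>1$.

*Slow limit.* Extend the stationary chain to negative times. For a polynomial $\varphi$, put $\delta\varphi(x)=\varphi((1-u)x)-\varphi(x)$. By (1),
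$$\nu_{t+1}(\varphi)-\nu_t(\varphi)=\frac{\nu_t((A-x)\varphi')}\tau+\frac1N\sum_iX_i[t]\,\delta\varphi(\Gamma_i[t])+O\Big(\frac1{\tau^2}+\frac{n[t]}{N\tau}\Big).$$
By (7), given the history up to $t-1$, the middle term has mean
$$\frac{n[t-1]}N\,\nu_t(x\,\delta\varphi)+O\Big(\frac{n[t-1]^2}{N^2}+\frac1N\Big)$$
and variance $O((1+n[t-1])/N^2)$. Lemma 1 gives $\mathbb En^2\le CK^2$, so the errors and the martingale part vanish over $O(\tau)$ steps. It also gives $\bar\Gamma\to1$ in probability, uniformly over these steps.

Taking $\varphi(x)=x$, we find
$$\sum_{0\le t<r\tau}um_2[t]\,\frac{n[t-1]}N\longrightarrow(A-1)r$$
in probability, locally uniformly in $r$, and likewise for negative times. Since $m_2\ge\bar\Gamma^2$, the accumulated activity is asymptotically Lipschitz in $r$. So the paths $r\mapsto\nu_{\lfloor r\tau\rfloor}$ are tight. Every limit path $(\tilde\nu_r)_{r\in\mathbb R}$ is continuous, has mean $1$, and satisfies
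$$\frac d{dr}\tilde\nu_r(\varphi)=\tilde\nu_r(\mathcal L_{\theta_r}\varphi),\qquad u\theta_r=\frac{A-1}{\tilde\nu_r(x^2)}\le1.\tag{25}$$
It suffices to show that every such path equals $\nu^*$. This also proves that $\nu^*$ is unique.

*Contraction.* Draw $y$ with law $y^2\nu^*(dy)/m_2^*$, and then draw $\Xi$ uniformly from $[(1-u)y,y]$. Then
$$\nu^*(x\,\delta\varphi)=-um_2^*\,\mathbb E\varphi'(\Xi).$$
Invariance with $\varphi=x^2$, together with $m_3^*\ge m_2^*$, gives
$$1-\frac u2\le\mathbb E\,\Xi=\frac{A-m_2^*}{A-1}<1.\tag{26}$$

For a polynomial $\psi$, define $I_r(\psi)=(\tilde\nu_r-\nu^*)(\varphi)$, where $\varphi''=\psi$. This is well defined because the two measures have the same mass and mean. Moreover, $|I_r(\psi)|\le A^2\|\psi\|$ in the supremum norm on $[0,A]$. From (25) and the invariance of $\nu^*$,
$$\frac d{dr}I_r(\psi)=(\tilde\nu_r-\nu^*)\big(\mathcal L_{\theta_r}\varphi+u\theta_rx^2\,\mathbb E\varphi'(\Xi)\big).$$
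Differentiating the argument twice in $x$ turns this into
$$\frac d{dr}I_r(\psi)=I_r\big((A-x)\psi'-(2+\theta_rx)\psi+\mathcal K_r\psi\big),$$
where
$$\mathcal K_r\psi(x)=\theta_r(1-u)^2x\,\psi((1-u)x)-2\theta_r(1-u)\int_{(1-u)x}^x\psi-2u\theta_r\,\mathbb E\int_\Xi^x\psi.$$
For $\|\psi\|\le1$, it follows that
$$|\mathcal K_r\psi(x)|\le\theta_rx+2u\theta_r\big(\mathbb E|x-\Xi|-ux/2\big).$$
The expression in parentheses is convex in $x$. By (26), it is less than $1$ at $x=0$, and at most $(A-1)(1-u/2)<1$ at $x=A$. Since $u\theta_r\le1$, there is $\gamma>0$, depending only on $A$, $u$ and $\nu^*$, such that
$$|\mathcal K_r\psi(x)|\le(2+\theta_rx-\gamma)\|\psi\|.$$
With $C_2=2+A/u$, the operator $\tilde{\mathcal K}_r=C_2-2-\theta_rx+\mathcal K_r$ therefore has norm at most $C_2-\gamma$.

For $r\le0$, put $\psi_r(x)=e^{C_2r}\psi(A-(A-x)e^r)$. Then
$$\frac d{dr}I_r(\psi_r)=I_r(\tilde{\mathcal K}_r\psi_r),\qquad\|\psi_r\|\le e^{C_2r}\|\psi\|.$$
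Integrating over $(-\infty,0]$ gives
$$\|I_0\|\le(1-\gamma/C_2)\sup_r\|I_r\|.$$
The same bound holds at every time, and the supremum is finite. So $I_r=0$ for all $r$, that is, $\tilde\nu_r=\nu^*$. ∎
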